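# Chromatic Correlation Clustering with Dependencies among Colors: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study correlation clustering when each pair of objects carries a set of colors and each color has its own clustering. The clusterings must obey a fixed set of rules of the form "two objects that are together in all of these colors are also together in that one." The cost is the number of pairs whose color set is changed. Equivalently, the task is to fit an ultrametric with values in a fixed finite lattice.

We determine which rule sets admit a constant-factor approximation, assuming P ≠ NP and the Small-Set Expansion Hypothesis. There are exactly two obstacles, which we call *forks* and *cascades*. If neither occurs, a deterministic polynomial-time algorithm achieves a ratio that depends only on the rules. A fork makes every constant ratio hard under the Small-Set Expansion Hypothesis. In the absence of forks, a cascade makes every constant ratio NP-hard. The case that applies can be decided from the rules.

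**Keywords:** Clustering, edge-labeled graphs, functional dependencies, approximability.

## 1. INTRODUCTION

Bonchi, Gionis, Gullo and Ukkonen [6] introduced chromatic correlation clustering to handle pairwise relations that are categorical. In their model an edge has one color and an object lies in one cluster. They closed by asking for a formulation with multiply labeled edges and overlapping clusters.

A direct way to obtain both features is to compute one clustering per color. If the colors are unrelated, this splits into separate instances of correlation clustering. Relation types are seldom unrelated, however, and clusterings computed separately may contradict each other. We ask which dependencies among colors can be enforced while keeping a constant approximation ratio.

The answer is sensitive to small changes in the rules. Write $ab\to c$ for "together in $a$ and in $b$ implies together in $c$." Our results give the following examples.

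| Rules | Constant ratio? |
|---|---|
| $a\to c,\ d\to c$ | yes |
| $ab\to c,\ db\to c$ | hard, under Small-Set Expansion |
| any two colors imply all the others | yes |
| $c_0b_1\to c_1,\ c_1b_0\to c_0$ | yes |
| $c_0b_1\to c_1,\ c_1b_2\to c_2,\ c_2b_0\to c_0$ | NP-hard |

**Applications.** In record deduplication, separate classifiers may judge whether two citations have the same journal, volume, first page or title. Agreement on the first three should imply agreement on the fourth. In hierarchical clustering the colors are the levels, and each level implies the next. Classifications with several facets combine such chains.

**Contributions.**

- We classify all finite rule sets by constant-factor approximability, under the assumptions above, and we show that the classification is decidable (Theorem 1).
- One algorithm, Erase-and-Merge, handles every tractable case. In these cases the optimum is within a constant factor of a packing of bounded-size obstructions, which take the role of the bad triplets of [6].
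- Without forks, we show that unbounded propagation of the rules always yields a finite gadget that can be repeated. Every such gadget encodes hypergraph vertex cover.

The ratio and the exponent of the running time depend on the rules and can be very large.

Section 2 defines the problem and states the classification. Section 3 gives the algorithm. Sections 4 and 5 prove the two hardness results, and Section 6 discusses earlier work.

## 2. PROBLEM DEFINITION

Fix a set $L$ of $h$ colors and a set $\Sigma$ of rules $X\to c$, where $\emptyset\ne X\subseteq L$ and $c\in L$. A set $M\subseteq L$ is *closed* if $X\subseteq M$ implies $c\in M$ for every rule. Let $\mathrm{cl}(X)$ be the smallest closed superset of $X$.

**Problem 1 ($\Sigma$-CLUSTERING).** *Given objects $V$ and a label $\ell(u,v)\subseteq L$ for each unordered pair, find a clustering $\mathcal C_c$ of $V$ for each $c\in L$ such that every set*
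$$A(u,v)=\{c:\mathcal C_c(u)=\mathcal C_c(v)\}$$
*is closed. Minimize the number of wrong pairs, that is, pairs with $A(u,v)\ne\ell(u,v)$.*

With one color this is CORRELATION-CLUSTERING [5]. Counting wrong colors instead of wrong pairs changes the cost by a factor of at most $h$.

A feasible solution is exactly a symmetric map from pairs to closed sets with $A(u,w)\supseteq A(u,v)\cap A(v,w)$. It is therefore a pseudo-ultrametric with values in the lattice of closed sets, ordered by reverse inclusion. Every finite lattice arises in this way.

A pair whose label is not closed is wrong in every solution. Restricting inputs to closed labels therefore does not affect constant-factor approximability. For the same reason we can merge colors that imply each other, and we assume this has been done.

A set $U\subseteq L$ is *upward* if $\mathrm{cl}(\{a\})\subseteq U$ for all $a\in U$. Closed sets are upward, and so are unions and intersections of upward sets. A closed set $M$ is *$U$-generated* if $M=\mathrm{cl}(M\cap U)$.

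**Definition 1 (fork).** *A fork consists of an upward set $U$ and two $U$-generated closed sets whose intersection is not $U$-generated.*

For example, $\{ab\to c,\ db\to c\}$ has the fork with $U=\{a,b,d\}$ and closed sets $\{a,b,c\}$, $\{d,b,c\}$.

The second obstacle concerns the propagation of known cluster memberships. A *token* is a symbol with a color, and should be thought of as the name of a cluster. For a set $X$ of tokens, $\mathrm{col}\,X$ is its set of colors, and $X|_M$ consists of its tokens with colors in $M$.

**Definition 2 (table).** *A table is a finite sequence of rows. A row is a set of tokens with at most one of each color. For all rows $x,y$, including $x=y$, the set $\mathrm{col}(x\cap y)$ must be upward.*

Thus a token of color $a$ *implies* one token of each color in $\mathrm{cl}(\{a\})$, and these accompany it in every row.

A *model* of a table is a feasible solution on its rows in which rows sharing a token are together in that token's color. The common refinement of all models is a model, the *finest* one. Rows that are together in it are *forced together*.

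The *completion* $\bar x$ consists of the tokens $\alpha$ such that $x$ is forced together, in the color of $\alpha$, with a row containing $\alpha$. A row is *complete* if $\bar x=x$. A table is *consistent* if no completion has two tokens of one color. It is *sound* if, for every row $x$, no token of $\bar x\setminus x$ occurs in a later row. Sound tables are consistent, and their subtables are sound.

**Definition 3 (shallow).** *$\Sigma$ is shallow if there is a number $B$ such that every row of every sound table attains its completion in some subtable of at most $B$ rows.*

**Example 1.** Take the three rules $c_{i-1}b_i\to c_i$, with color indices modulo 3. Let tokens $\gamma_i,\beta_i,\beta_i'$ have colors $c_i,b_i,b_{i-1}$. List first the rows $\{\gamma_{i+1},\beta_i',\gamma_{i-1}\}$ for $1\le i\le m$, then $x_0=\{\gamma_0,\beta_1,\gamma_1\}$, and then
$$x_i=\{\beta_i',\beta_i,\beta_{i+1},\gamma_{i+1}\}\qquad(1\le i\le m).$$
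Row $x_i$ acquires $\gamma_{i-1}$ and then $\gamma_i$. After that, clustering by tokens is a model, so the table is sound. Row $x_i$ can acquire $\gamma_i$ only if $x_{i-1}$ has $\gamma_{i-1}$ in its completion. Hence $x_m$ needs all of $x_0,\dots,x_{m-1}$, and these rules are not shallow.

**Theorem 1.** *Let $\Sigma$ be a fixed finite set of rules.*

*(a) If $\Sigma$ has no fork and is shallow, then $\Sigma$-CLUSTERING has a deterministic polynomial-time constant-factor approximation.*

*(b) If $\Sigma$ has no fork and is not shallow, then approximation within any constant factor is NP-hard.*

*(c) If $\Sigma$ has a fork, then approximation within any constant factor is NP-hard, assuming the Small-Set Expansion Hypothesis.*

*Given $\Sigma$, it is decidable which case holds.*

Section 4 shows that, without forks, failure of shallowness is equivalent to the existence of a finite gadget, the cascade.

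## 3. THE Erase-and-Merge ALGORITHM

Throughout Sections 3 and 4, $\Sigma$ has no fork. For the algorithm, suppose also that $\Sigma$ is shallow with bound $B$, and put
$$B'=1+(h+1)B,\qquad k=(2h+1)B'+1.$$

The algorithm erases the labels of some pairs. The remaining pairs are *known*. A set of at most $k$ objects is *bad* if no feasible solution on it agrees with all its known labels.

After erasing, let $\delta(v)$ be the number of erased pairs at $v$. Let $N_c(v)$ consist of $v$ and all $u$ such that $uv$ is known and $c\in\ell(u,v)$. Call $v$ *$c$-clean* if $|N_c(v)|\ge3\delta(v)$.

Two $c$-clean objects are *related* if their sets $N_c$ meet. Lemma 3 shows that this is an equivalence relation. Its classes are the *$c$-atoms*. The *center* $u_\alpha$ of a $c$-atom $\alpha$ is a member maximizing $|N_c(\cdot)|$, and $r(\alpha)=|N_c(u_\alpha)|$.

**Algorithm 1: Erase-and-Merge**

1. While there is a bad set, erase all pairs inside it.
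2. Compute the atoms of each color and use them as tokens.
3. Give each object $v$ the row $\{\alpha: v\in\alpha,\ r(\alpha)\ge4\delta(v)\}$.
4. Start with the clusters defined by shared tokens. While some pair violates a rule $X\to c$, merge its two $c$-clusters.

Step 4 outputs the finest model of the table.

**Computational complexity.** Testing one set takes constant time for fixed $\Sigma$. Erasing never makes a set bad, so Step 1 needs one pass over $O(|V|^k)$ sets. The other steps take polynomial time.

### 3.1 Tables without forks

The two lemmas here do not assume shallowness.

Let $R_x\supseteq x$ be token sets, one for each row, with at most one token per color and with $\mathrm{col}\,R_x$ upward. The family is *stable* if, for all $x,y$,
$$R_x|_M=R_y|_M,\qquad\text{where } M=\mathrm{cl}(\mathrm{col}(R_x\cap R_y)).\tag{1}$$
Row $x$ *reads* from $y$ by adding $R_y|_M$ to $R_x$.

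**Lemma 1.** *A stable family defines a model with $A(x,y)=\mathrm{cl}(\mathrm{col}(R_x\cap R_y))$ for distinct rows, and $\bar x\subseteq R_x$. In a consistent table, exhaustive reading from the initial sets $R_x=x$ ends with $R_x=\bar x$. This family is stable and defines the finest model.*

*Proof.* For the first claim we must check transitivity. Let $U=\mathrm{col}\,R_y$. Both $A(x,y)$ and $A(y,z)$ are $U$-generated, so their intersection $N$ is too. On $N\cap U$, the sets $R_x,R_y,R_z$ all have tokens, and the same ones. Hence $N\subseteq A(x,z)$. By (1), this model gives $\bar x\subseteq R_x$.

Reading keeps $R_x\subseteq\bar x$ and keeps $\mathrm{col}\,R_x$ upward. It stops at a stable family, and every equality in the resulting model is forced. ∎

**Lemma 2.** *Append a row $x$ to a sound table $T$, obtaining a table $T'$.*

*(i) If $T'$ is sound, the completions of the rows of $T$ do not change.*

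*(ii) Otherwise some row $y$ of $T$ is forced together with $x$ in the color of a token of $x\setminus y$. This follows from the tokens of $x$ and the equalities that $T$ forces among at most $h+1$ of its rows.*

*Proof.* We insert $x$ into the finest model of $T$. For each token of $x$, place $x$ in the cluster of a row containing that token, or in a new cluster if there is no such row. Let $D$ be the set of colors placed so far. Let $E(y)\subseteq D$ be the set of colors in which $x$ is with $y$.

A *clash* with $y$ is a color in $Z=(\mathrm{cl}(E(y))\cap D)\setminus E(y)$. While there is no clash and some $z$ has $\mathrm{cl}(E(z))\not\subseteq D$, place $x$ with $z$ in the remaining colors of $\mathrm{cl}(E(z))$. All placements are forced, they refer to at most $h$ rows, and the sets $D$ and $E(y)$ stay upward.

Suppose a clash with $y$ appears. We claim that $Z$ meets $\mathrm{col}\,x$. If not, let $c$ be a color of $Z$ that was placed earliest, in a step using row $z$. Let $D_0$ and $N$ be the values of $D$ and $\mathrm{cl}(E(z))$ just before that step. Put $U=D_0\cup E(y)$ and $M=\mathrm{cl}(E(y))$.

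Since $U\subseteq D$ misses $Z$, we have $M\cap U\subseteq E(y)$. So $y$ and $z$ are together on $M\cap N\cap U$. Both $M$ and $N$ are $U$-generated, so $y$ and $z$ are together on all of $M\cap N$. This set contains $c$, which gives $c\in E(y)$, a contradiction. A clash therefore yields the conclusion of (ii).

If no clash appears, make $x$ a singleton in the unplaced colors. The result is the finest model of $T'$, and the old completions are unchanged. Soundness can then fail only because a token of $x$ lies in some $\bar y\setminus y$. In that case (ii) holds with $y$ and one row of $T$ containing the token. ∎

In particular, in a sound table the completion of a row depends only on that row and the earlier ones. We call this the *prefix property*.

### 3.2 Theoretical analysis

After Step 1, any $k$ objects have a feasible solution that agrees with their known labels. We call it a *local solution*. In particular, known labels are closed.

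**Lemma 3.** *Relatedness is an equivalence relation, and the rows of Step 3 form a table.*

*Proof.* Let $u,v$ be related and let $w\in N_c(u)$. A local solution on at most four objects shows that $w\in N_c(v)$ or $wv$ is erased. Thus
$$|N_c(u)\setminus N_c(v)|\le\delta(v)\le|N_c(v)|/3.$$
The symmetric inequality gives $|N_c(v)|\le\frac43|N_c(u)|$. So $N_c(v)$ contains at least $5/9$ of $N_c(u)$, and any two objects related to $u$ are related to each other.

If $c\in\mathrm{cl}(\{a\})$, then $N_a(v)\subseteq N_c(v)$ for all $v$. Each $a$-atom therefore lies in a $c$-atom whose value of $r$ is at least as large. This gives the condition of Definition 2. ∎

**Lemma 4.** *Ordered by nondecreasing $\delta$, the table is sound. The output satisfies $A(u,v)\subseteq\ell(u,v)$ for every known pair.*

*Proof.* Take any set of at most $B'$ objects. For each of them, say $v$, and each token $\alpha$ of its row, add the center $u_\alpha$ and one member of $N_c(v)\cap N_c(u_\alpha)$, where $c$ is the color of $\alpha$. Add one further object $w$. A local solution on these at most $k$ objects puts each original object with the centers of its tokens. It therefore restricts to a model of the original subtable.

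Suppose the table is not sound, and apply Lemma 2(ii) to its shortest unsound prefix. We obtain objects $x,y$ with $\delta(y)\le\delta(x)$, and a token $\alpha$ of some color $c$ that is in the row of $x$ but not in the row of $y$. By shallowness and Lemma 1, at most $B'$ rows force $x$ and $y$ together in $c$.

Apply the construction above with each $w\in N_c(u_\alpha)$. It shows that $w\in N_c(y)$ unless $wy$ is erased. Since $r(\alpha)\ge4\delta(x)\ge4\delta(y)$,
$$|N_c(y)\cap N_c(u_\alpha)|\ge\tfrac34r(\alpha)\ge3\delta(y).$$
So $y$ is $c$-clean, lies in $\alpha$, and has $\alpha$ in its row. This is a contradiction.

Finally, at most $2B\le B'$ rows force all the colors in $A(u,v)$. If $uv$ is known, a local solution shows that $\ell(u,v)$ contains them. ∎

**Proof of Theorem 1(a).** Suppose Step 1 finds $\nu$ bad sets and erases the set $H$ of pairs. Each bad set contains a known pair that is wrong in a fixed optimal solution, and that pair is then erased. Hence $\nu\le\mathrm{OPT}$ and $|H|\le\binom k2\nu$.

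By Lemma 4, a known pair is wrong only if it is separated in a color $c$ of its label. If both endpoints had a token of color $c$, they would be related and would share it. So one endpoint $v$ has no such token, which implies $|N_c(v)|<4\delta(v)$. There are at most $h\sum_v4\delta(v)=8h|H|$ such pairs. Therefore
$$\nu\le\mathrm{OPT}\le\mathrm{cost}\le(8h+1)\binom k2\nu.\qquad∎$$

**Corollary 1.** *A constant-factor approximation exists in each of these cases:*

1. *Every rule has one premise.*
2. *For some $r\ge2$, the rules say that any $r$ colors imply all colors.*
3. *Each color is the conclusion of at most one rule, and the dependencies are acyclic.*
4. *The rules are $c_0b_1\to c_1$ and $c_1b_0\to c_0$.*

*Proof.* In case 1, upward sets are closed. So there is no fork, and every row is complete.

In case 2, a $U$-generated set other than $L$ lies in $U$, so there is no fork. Reading adds tokens only between rows that are forced together in all colors. If $x$ gains a token, then $x$ has at least $r$ tokens, and some such row $y$ contains the new one. By soundness, $y$ is earlier and $x\subseteq y$. These two rows suffice.

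Next suppose each color concludes at most one rule, and let $M,N$ be $U$-generated. A color of $(M\cap N)\setminus U$ has its premises in $M\cap N$. Induction along the derivation of $M$ from $M\cap U$ shows that there is no fork. This also applies to Example 1.

For a rule $X\to c$ of such a system, the finest $c$-clustering is generated by sharing a token and by being together on $X$. In a sound table a cluster has at most one token. So any two of its rows are connected using at most two steps of the second kind. Induction along an acyclic order proves case 3.

In case 4, a row with no token of color $c_0$ or $c_1$ stays a singleton in both. Suppose $x$ has a $c_0$-token and gains a $c_1$-token. Then it is together on $\{c_0,b_1\}$ with an earlier row containing the new token. By soundness, that row contains the $c_0$-token of $x$, so two rows suffice. The other direction is symmetric. ∎

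## 4. RULES THAT ARE NOT SHALLOW

### 4.1 Facts

In a consistent table, a *fact* is a set $\bar x|_M$ with $M$ closed. For a subset $X$ of a fact $F$, put $\langle X\rangle=F|_{\mathrm{cl}(\mathrm{col}X)}$. We say that $X$ *generates* $F$ if $\langle X\rangle=F$. Lemma 1 has three immediate consequences.

- **(F1)** Every fact containing $X$ agrees with $F$ on $\mathrm{cl}(\mathrm{col}\,X)$. So facts are closed under intersection, and the subfacts of $F$ are the at most $2^h$ sets $F|_M$ with $M$ closed.
- **(F2)** A fact can be prepended as a new, complete row. This preserves soundness and all other completions.
- **(F3)** A reading of $x$ from $y$ can be replaced by a reading from any row whose current set contains $\bar x\cap R_y$.

Call $X\subseteq F$ *saturated* if $\mathrm{col}\,X$ is upward and $\langle X'\rangle\subseteq X$ for every $X'\subseteq X$ that does not generate $F$. A saturated set either generates $F$ or is a proper subfact. If all proper subfacts of $F$ are present as rows, every completion meets $F$ in a saturated set.

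The *first holder* of $F$ is the first row whose completion contains $F$.

**Lemma 5.** *Let $y$ be the first holder of $F$ in a sound table. If a saturated set $X\supseteq y\cap F$ generates $F$, then $X=F$.*

*Proof.* By the prefix property, $y$ can be completed by reading from completed earlier rows. Suppose $X\ne F$. Consider the first reading that adds a token of $F\setminus X$. Say it is from $z$, and $R$ is the current set of $y$.

Put $N=\mathrm{cl}(\mathrm{col}(R\cap\bar z))$, $M=\mathrm{cl}(\mathrm{col}\,X)$ and $U=\mathrm{col}(R\cup X)$. Since $\bar y|_M=F$ and $R\cap F\subseteq X$, we have $M\cap U=\mathrm{col}\,X$. There is no fork, so $M\cap N=\mathrm{cl}(\mathrm{col}(X|_N))$.

Thus $\langle X|_N\rangle=F|_N$, and this set has a token outside $X$. Saturation gives $F|_N=F$. Then $F\subseteq\bar z$ by stability, contradicting the choice of $y$. ∎

### 4.2 Gates and cascades

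A gate is a table that derives an output fact only when an input fact is supplied.

**Definition 4 (gate).** *A gate $G$ is a sound table consisting, in order, of a complete input row $I$, complete background rows, and working rows ending with a row $y$. It comes with an output fact $O\subseteq\bar y$ and a set $P\subseteq I$ such that:*

- **(G1)** *All proper subfacts of $I$ and of $O$ are background rows. Only $y$ has a completion containing $O$. Neither $O$ nor any background row contains $I$.*
- **(G2)** *In $G-I$, the completion of $y$ meets $O$ in a proper subfact.*
- **(G3)** *$P$ does not generate $I$, and no working row contains a token of $I\setminus P$.*

*The input type is $(\mathrm{col}\,I,\mathrm{col}\,P)$. The output type is $(\mathrm{col}\,O,\mathrm{col}(y\cap O))$. A* cascade *is a gate whose two types are equal.*

Suppose the output type of $G$ is the input type of $G'$. Rename tokens so that $O=I'$ and no other tokens are shared. The *composition* consists of $I$, both backgrounds, the working rows of $G$, and the working rows of $G'$, in this order. The row $I'$ is omitted.

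**Lemma 6.** *The composition is a gate with input $(I,P)$ and output $O'$. Every row has the same completion as in its own gate.*

*Proof.* Completions from different gates meet inside $O$. By (F1) they form one stable family. They are all attained, because $\bar y\supseteq O$ replaces $I'$.

A token of $G$ that occurs in a working row of $G'$ lies in $P'=y\cap O$, and hence in $y$. Soundness and (G3) now follow from the same properties of the two gates.

A completion from $G$ containing $O'$ would give $O'\subseteq I'$. A background row of $G'$, or $O'$ itself, containing $I$ would give $I\subseteq O$. Both are excluded, so (G1) holds.

For (G2), combine the completions in $G-I$ with those in $G'-I'$. By (G1) and (G2) for $G$, two sets from different sides meet inside a proper subfact of $O$. That subfact is a row on both sides, so both sets agree with it on the colors required by (1). The family is stable, and (G2) for $G'$ finishes the proof. ∎

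**Lemma 7.** *If $\Sigma$ is not shallow, it has a cascade whose number of rows is bounded by a computable function of $h$.*

*Proof.* Let $F$ be a fact of a sound table $T$. A *certificate* for $F$ is a smallest set of rows of $T$ that, with the proper subfacts of $F$ prepended, makes the first holder acquire $F$. Let $\kappa(F)$ be its size. By the prefix property, it has no row after the first holder.

By induction on inclusion, the certificates of all subfacts of $\bar x$ together make each of those subfacts available for reading, with nothing prepended. By (F3), they complete $x$. Since $\Sigma$ is not shallow, $\kappa$ is unbounded.

Define the type of a fact $F$ with first holder $y$ to be $(\mathrm{col}\,F,\mathrm{col}(y\cap F))$.

*Claim.* If $K\ge1$ and $\kappa(F)>1+2^hK$, then there are a fact $F'$ with $\kappa(F')>K$ and a gate from the type of $F'$ to the type of $F$. The gate has at most $1+2^h(K+3)$ rows.

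Let $\mathcal F$ consist of the subfacts of $\bar y$ whose first holder precedes $y$. None of them contains $F$. Call a member *light* if $\kappa\le K$, and *heavy* otherwise.

Start with the proper subfacts of $F$, the certificates of the light facts, and $y$. These are too few rows for $y$ to acquire $F$. Now prepend the heavy facts one at a time, in order of size. At the end every member of $\mathcal F$ is available, so $y$ acquires $F$. Let $F'$ be the fact whose addition first causes this, and let $T_1$ be the table just before it is added.

Every proper subfact of $F'$ is already available in $T_1$. Prepending these subfacts to $T_1$ changes no completion, so we do it. No prepended row contains $F'$, since adding $F'$ has an effect. In particular, $F'\not\subseteq F$.

Let $y'$ be the first holder of $F'$ in $T$. Call a row of $T_1$ *early* if it was prepended or precedes $y'$ in $T$. The completion of an early row meets $F'$ inside a proper subfact, which is itself a row. So the early completions remain a stable family when $F'$ is added. By the prefix property, adding $F'$ does not change them.

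Replace the early rows by these completions and make them the background. Take $F'$ as input, $F$ as output, and the remaining rows as working rows. Put $P=y'\cap F'$.

Condition (G1) holds by construction, and (G2) follows from Lemma 5. If $P$ generated $F'$, Lemma 5 would give $\kappa(F')=1$. By soundness of $T$, no token of $F'\setminus P$ occurs in $y'$ or later. This proves (G3) and the claim.

There are at most $3^h$ types. Put $K_0=1$ and $K_{i+1}=1+2^hK_i$. Start from a fact with $\kappa>K_{3^h}$ and apply the claim $3^h$ times. Some type repeats, and the gates between its two occurrences compose to a cascade. ∎

### 4.3 Independent switches

Fix a cascade $G$. Let $G^m$ be the composition of $m$ copies, with inputs $I_i$, outputs $O_i=I_{i+1}$ and last rows $y_i$. The tokens of $I\cap O$ belong to every copy, and we call them *global*. Every other token belongs to at most two consecutive copies. A token of copy $i$ is *born* there if it is not in $I_i$. A table *fires* if $y_m$ acquires $O_m$.

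Consider all subfacts of $I_1$ and of the background rows of $G^m$. Among them choose an inclusion-minimal family $\mathcal B$ that is closed under subfacts, contains all proper subfacts of $O_m$, and fires together with the working rows. Let $T^*$ be the sound table formed by $\mathcal B$ followed by the working rows.

**Lemma 8.** *For every $i$, some member of $\mathcal B$ contains a token born in copy $i$.*

*Proof.* Suppose not, and consider the prefix of $T^*$ ending with $y_i$. The rows preceding the working rows of copy $i$ hold no token of that copy outside $I_i$, even after completion.

Let $F^+$ be the proper subfact of $I_i$ generated by its copy of $P$. By (G3), the working rows of copy $i$ initially meet $I_i$ inside $F^+$. While this holds, a reading from one of the preceding rows can be replaced by a reading from $F^+$. Readings among these working rows introduce no new tokens. So the property persists.

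Since $F^+$ is a background row of the gate, $y_i$ acquires no more than it does in $G-I$. By (G1), (G2) and the prefix property, every completion from the first $i$ copies meets $O_i$ inside a proper subfact. If $i=m$, the table does not fire.

If $i<m$, any reading by a later working row from those completions, or from $\mathcal B$, can be replaced by a reading from the background of the last $m-i$ copies. By (G2) for $G^{m-i}$, the table again does not fire. This contradicts the choice of $\mathcal B$. ∎

As $m$ grows, $\mathcal B$ therefore has maximal members containing non-global tokens in arbitrarily many copies. Given any $t\ge2$, take $m$ large. By the pigeonhole principle, choose such members $\psi_1,\dots,\psi_t$ that have the same set $C$ of global tokens, from copies at distance at least three from each other and from copy $m$.

We call $\psi_j$ a *switch* and $\psi_j\setminus C$ its *petal*. Then:

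- Each copy meets at most one petal, and copy $m$ meets none.
- $C=\psi_1\cap\psi_2$ is a member of $\mathcal B$ and is not a switch.
- $T^*-\psi_j$ does not fire, by minimality of $\mathcal B$.

The last property shows that a rule set with a cascade is not shallow. By Lemma 7, shallowness is therefore equivalent to the absence of a cascade of computably bounded size. Both this and the absence of forks can be checked by finite search. **This proves the decidability claim of Theorem 1.**

### 4.4 The reduction

We use the following result of Guruswami, Sachdeva and Saket [10]. For every constant $r$ there is a $t$ such that minimum vertex cover in $t$-uniform $t$-partite hypergraphs, with the partition given, is NP-hard to approximate within $r$.

Fix $t$, and with it $T^*$. Completions $\bar x$ now refer to $T^*$.

**Ranks.** Order the tokens of $T^*$ by the position of the last row containing them. Break ties so that a token precedes the other tokens it implies. Assign the ranks $4,8,\dots,\rho$ in this order.

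By soundness, each working row $x$ has a threshold $\theta(x)\in\{2,6,\dots,\rho+2\}$ that is below all ranks in $x$ and above all ranks in $\bar x\setminus x$. Deleting the lowest-ranked tokens of a row leaves its color set upward.

**Product tables.** Let $V_1,\dots,V_t$ be sets. For $e\in\prod_j(V_j\cup\{*\})$, define the $e$-copy of a token by
$$\alpha^e=\begin{cases}\alpha&\text{if }\alpha\in C,\\(\alpha,e_j)&\text{if }\alpha\in\psi_j\setminus C,\\(\alpha,e)&\text{otherwise.}\end{cases}$$
The product table has a row $x^e$ for each non-switch row $x$ and each $e$. The copy $\psi_j^e$ depends only on $e_j$, so we include one row $\psi_j^v$ for each $v\in V_j\cup\{*\}$. We say that $e$ *fires* if $y_m^e$ acquires $O_m^e$.

**Lemma 9.** *The sets $\bar x^e$ form a stable family. If the row $\psi_j^v$ is emptied, no tuple with $e_j=v$ fires.*

*Proof.* For the second statement, use copies of the completions in $T^*-\psi_j$ when $e_j=v$, and copies of those in $T^*$ otherwise. For the first, use $T^*$ throughout. In both cases it suffices to prove stability. It is clear for two rows with the same tuple.

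Take two rows with tuples $e\ne e'$. Each completion meets at most one petal. So their common tokens are copies of a set $X\subseteq D$, where either $D=C$, or $D=\psi_l$ with $e_l=e'_l$. The tokens of $D$ have the same copies under $e$ and $e'$. By (F1), all tokens of the two sets with colors in $\mathrm{cl}(\mathrm{col}\,X)$ come from $D$.

If the two sets come from the same table, its stability gives (1). Otherwise $e_j\ne e'_j$, so $D\ne\psi_j$. Then $D$ is a row of both tables, and both sets agree with $D$ on these colors. ∎

Next we make each switch depend on a single token. Consider the product with every $V_j=\{0\}$, and keep only the $n_j$ highest-ranked tokens of $\psi_j^0$. Choose a coordinatewise minimal vector $(n_j)$ for which $(0,\dots,0)$ fires. Lemma 9 gives $n_j\ge1$.

Now take a hypergraph with parts $V_1,\dots,V_t$ and minimum cover size $\tau\ge1$. Let $\Pi$ be its product table, with $\psi_j^v$ truncated to its $n_j$ highest tokens for each $v\in V_j$. The lowest remaining token of this row is *critical*. For a vertex set $S$, let $\Pi_S$ be obtained by deleting the critical token from the switch row of each vertex in $S$. These tables are consistent by Lemma 9.

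**Lemma 10.** *A hyperedge $e$ fires in $\Pi_S$ if and only if it misses $S$.*

*Proof.* If $e$ misses $S$, the tuples in $\prod_j\{e_j,*\}$ give a copy of the minimal firing table.

Suppose $e_j\in S$. In every coordinate $l$, map $e_l$ to $0$ and everything else to $*$. This maps the tokens of each row into the corresponding row of the small product with $n_j$ decreased by one. Models pull back along this map. That small product does not fire, so $e$ does not fire. ∎

**Penalties and anchors.** By (G2), adding $I$ to the completions of $G-I$ destroys stability. So one of those completions meets $I$ in a saturated proper subset that generates $I$. Let $Z\subsetneq O_m$ be the set with the same colors, and fix $\gamma\in O_m\setminus Z$. Add a *penalty row* $Z^e$ for each hyperedge $e$.

For each token occurring in a non-switch row, add an *anchor row* consisting of that token and those it implies. Every token without an anchor occurs in just one row. Every token of $O_m^e$ has an anchor.

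**The clustering instance.** Let $N$ be the total number of rows, and put $Q=4hN$, $\sigma=Q^{\rho+2}$ and $W=\sigma^2$. Copies of tokens inherit their ranks, and copies of working rows inherit their thresholds. The threshold of a truncated switch is the rank of its critical token. All other non-anchor rows have threshold 2.

Create $\sigma Q^{-\theta(x)}$ objects for each non-anchor row $x$. Create $\sigma Q^{\mathrm{rank}\,\alpha}$ objects for the anchor of $\alpha$. Objects of the same row get label $L$, and objects of different rows $x,y$ get label $\mathrm{col}(x\cap y)$. The instance has polynomial size. Between a non-anchor row $x$ and the anchor of $\alpha$ there are
$$W\,Q^{\mathrm{rank}\,\alpha-\theta(x)}\tag{2}$$
pairs.

**Lemma 11.** $\tau W/2\le\mathrm{OPT}\le4\tau W$.

*Proof.* For the upper bound, let $S$ be a minimum cover, and let $R_x$ be the completions in $\Pi_S$. Anchors are facts, so adding them keeps the family stable.

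For a hyperedge $e$, each $R_x$ meets $O_m^e$ inside a proper subfact. For the row $y_m^e$, this follows from Lemmas 10 and 5. For the other rows it follows from (G1) and Lemma 9, because $O_m$ has a token outside $C$ and all petals. These proper subfacts are rows, and $Z$ is saturated. Hence the family stays stable when the penalty rows are added unchanged.

Use the resulting model, and keep the objects of each row together. There are at most $W$ pairs among non-anchor objects. An anchor has a closed color set, so it is together with row $x$ exactly in the colors of the tokens it shares with $R_x$. A pair between an anchor and $x$ can therefore be wrong only if the anchor contains a token $\beta\in R_x\triangle x$.

The anchors containing $\beta$ have at most $2\sigma Q^{\mathrm{rank}\,\beta}$ objects in total, since all but one of them belong to tokens of lower rank. A deleted critical token thus costs at most $2W$. An acquired token has rank at most $\theta(x)-2$ and costs at most $2W/Q^2$. The total is at most
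$$W+2\tau W+2hNW/Q^2\le4\tau W.$$

For the lower bound, take a solution of cost $X$. Since $\tau\le N$, we may assume $X<NW$. Choose one representative object for each row, uniformly and independently. Test every row against the anchors of its tokens, and test $Z^e$ against the anchor of $\gamma^e$. A test fails if the chosen pair is wrong.

By (2), the test of a switch against the anchor of its critical token samples from $W$ pairs. Every other test samples from at least $WQ^2$ pairs. Some test of the second kind fails with probability less than $1/4$. By Markov's inequality, there is a choice for which none of them fails and at most $2X/W$ critical tests fail.

Let $S$ consist of the vertices whose critical tests fail. The representatives form a model of $\Pi_S$ with its anchors and penalty rows. Suppose a hyperedge $e$ misses $S$. Then it fires. Since $Z$ generates $O_m$, row $Z^e$ is together with the anchor of $\gamma^e$ in the color of $\gamma$. Their label lacks that color, so their test fails, a contradiction. Hence $S$ is a cover and $\tau\le2X/W$. ∎

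**Proof of Theorem 1(b).** Lemma 7 gives a cascade. By Lemma 11, an $r$-approximation for $\Sigma$-CLUSTERING approximates $\tau$ within $8r$. This factor does not depend on $t$, so the result of [10] applies for sufficiently large $t$. ∎

## 5. RULES WITH A FORK

We use the following consequence of the main theorem of Raghavendra, Steurer and Tulsiani [17], with edge weights rounded to multiplicities. The *volume* of a vertex set is its fraction of all half-edges, where a loop counts as one half-edge. Its *expansion* is the fraction of its half-edges whose edge leaves the set.

*Under the Small-Set Expansion Hypothesis [16], there is $\eta>0$ such that, for all sufficiently small $\varepsilon>0$ and $q=\lceil1/\varepsilon\rceil$, it is NP-hard to distinguish multigraphs of the following two kinds.*

- *Yes: the vertices split into $q$ parts, each of volume $1/q$ and expansion at most $2\varepsilon$.*
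- *No: every set of volume between $1/4$ and $1/2$ has expansion at least $\eta\sqrt\varepsilon$.*

We may assume that every vertex has volume at most $1/10$, since yes-instances do.

**Proof of Theorem 1(c).** Let $(U,M,N)$ be a fork. Put $K=\mathrm{cl}(M\cap N\cap U)$ and choose $c\in(M\cap N)\setminus K$.

Make an object for each of the $n$ half-edges. Give it a token for each color $a\in U\cap(M\cup N)$. This token names its vertex if $a\in M\setminus N$, names its edge if $a\in N\setminus M$, and is common to all half-edges if $a\in M\cap N$. For every token, create an anchor of $n$ objects that hold it and the tokens it implies.

Two half-edges get label $M$ if they share a vertex, $N$ if they share an edge, and $K$ otherwise. Objects of one anchor get label $L$. Every other pair gets the colors of its common tokens.

*Yes-instances.* Delete the edge tokens from the half-edges of cut edges. In the colors of $U$, cluster by tokens. In a color $a\notin U$, group the half-edges as follows:

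- by vertex if $a\in M\setminus N$;
- by uncut edge if $a\in N\setminus M$;
- all together if $a\in K$;
- by part if $a\in(M\cap N)\setminus K$.

Keep each anchor together in all colors, and make no other identifications.

Two half-edges are together on exactly $M$, $N$, $M\cap N$ or $K$. For a pair from different anchors, or an anchor and a half-edge, the set is an intersection of $\mathrm{cl}(\{a\})$ with closed sets. So the solution is feasible. A wrong pair either consists of two half-edges in one part or involves a cut half-edge. The cost is at most
$$n^2/q+2\varepsilon n(hn+1)=O(\varepsilon n^2).$$

*No-instances.* Take a solution of cost $X\le n^2/100$, and choose a random representative of each anchor. Call a half-edge *damaged* if it forms a wrong pair with the representative for one of its tokens. For some choice, at most $X/n$ half-edges are damaged. Delete their edges.

Surviving half-edges at one vertex are together on $M\cap U$, and hence in $c$. The two halves of a surviving edge are together on $N\cap U$, and hence in $c$. So the surviving half-edges of each connected component lie in one $c$-cluster.

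A component of original volume above $1/2$ would retain at least $0.48n$ half-edges. Each half-edge has $c$ in its label with at most $0.1n+1$ other half-edges. For large $n$, this would cost more than $n^2/100$.

All components therefore have volume at most $1/2$, and some union of them has volume between $1/4$ and $1/2$. Every edge leaving this union was deleted. Hence $X/n\ge\eta\sqrt\varepsilon\,n/4$.

The optimum is thus $O(\varepsilon n^2)$ on yes-instances and $\Omega(\sqrt\varepsilon\,n^2)$ on no-instances. For small $\varepsilon$, the gap exceeds any given constant. ∎

## 6. RELATED WORK

**Chromatic correlation clustering.** The degree-dependent guarantee of [6] was replaced by a constant in [3]. Later ratios include $2.5$ [19] and $1.64$ [12]. The journal version [7] allows several labels on an edge. These works seek a single partition with labeled clusters. Problem 1 is a different extension, with one partition per color, and our results do not change those ratios. Bounding the optimum by disjoint local obstructions goes back to [5] and is central to [2, 6]. Our atoms adapt the clean clusters of [5].

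**Ultrametric fitting.** When the closed sets form a chain, Problem 1 is ultrametric fitting with a fixed number of levels. Ailon and Charikar [1] gave ratios depending on that number. Cohen-Addad, Fan, Lee and de Mesmay [9] obtained an absolute constant for the number of disagreements, which is stronger than our bound for chains. Lattice-valued ultrametrics also appear in model theory, where amalgamation corresponds to distributivity [8]. Corollary 1 shows that tractability extends beyond distributive lattices. We know of no earlier classification of their approximability.

**Dependencies and data repair.** The closest earlier model is Dedupalog, by Arasu, Ré and Suciu [4]. It couples several clusterings through constraints and has approximation guarantees for a fragment of its language. Kolahi and Lakshmanan [11] approximate repairs of functional dependencies. Livshits, Kimelfeld and Roy [13] prove a dichotomy for computing optimal repairs by tuple deletion. In [11, 13], attribute values are given and one pays per cell or tuple. Here only pairwise judgments are given, so the price of changing a membership depends on the size of a cluster.

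Step 4 of our algorithm is the classical chase [14]. Shallowness is an ordered variant of boundedness for database schemes [15]. The objective that emerges in Section 5, a cut plus a penalty on squared cluster sizes, is of the kind studied by Veldt, Gleich and Wirth [18].

## 7. CONCLUSIONS

Assuming P ≠ NP and the Small-Set Expansion Hypothesis, dependencies among colors permit a constant-factor approximation exactly when they have no fork and no cascade. Only the case of forks uses the latter hypothesis.

Three questions remain open. Can that case be based on P ≠ NP alone? What are the best ratios, as functions of the input size, for the hard rule sets? Do the tractable ones admit algorithms as fast as the pivot methods of [6]?
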